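\documentclass[11pt, reqno]{amsart}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Solvability of Riccati inequalities]{A short proof of the solvability criterion for matrix Riccati inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the strict matrix Riccati inequality with complex coefficients and a quadratic term that may be sign indefinite. Kissi characterized the existence of a Hermitian solution by a signed count of the Jordan blocks of the Hamiltonian matrix on the imaginary axis. We prove this criterion by a short induction on the dimension: maximize the middle eigenvalue of a Hermitian pencil, split off one eigenvector, and repeat. The Jordan form is used only to translate the answer into Kissi's terms. No controllability assumption is needed. An example shows the construction at work.
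\end{abstract}

\maketitle

\section{Introduction and problem statement}

The subject of this paper is the Riccati inequality
\begin{equation}\label{ric}
HA+A^{*}H+G-HB\Gamma^{-1}B^{*}H<0 .
\end{equation}
Here $A$ and $G$ are $n\times n$, $B$ is $n\times m$, and $\Gamma$ is $m\times m$. All four matrices are complex, $G$ and $\Gamma$ are Hermitian, and $\Gamma$ is invertible. Nothing else is assumed. We ask when (\ref{ric}) has a solution, by which we always mean a Hermitian matrix $H$.

For $\Gamma<0$, the case met in absolute stability, (\ref{ric}) is equivalent to a linear matrix inequality, and the Kalman--Yakubovich lemma applies \cite{Yak}. In $H_\infty$ control $\Gamma$ has eigenvalues of both signs \cite{Sch}, and inequalities of this kind were studied by Barabanov \cite{Bar}. Kissi \cite[Theorem 5.5]{Kis} gave a criterion for every $\Gamma$: a solution exists exactly when a signed count $s(\omega)$ of Jordan blocks of the Hamiltonian matrix is nonnegative for all real $\omega$. The argument there perturbs each block, follows the eigenvalues along the imaginary axis until they meet in pairs, and then solves a nearby Riccati equation. Eigenvalue motions of this kind are analysed in \cite{ABKMM}.

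We give a proof that needs none of these steps. We show that (\ref{ric}) is solvable exactly when a Hermitian pencil of order $2n$ has at least $n$ negative eigenvalues at every frequency $\omega$ (Theorem \ref{inertia}). Beyond compactness, this uses only the Courant--Fischer principle and Sylvester's law of inertia. The number of negative eigenvalues turns out to be $n+s(\omega)$, which gives Kissi's criterion (Theorem \ref{main}).

The closest general result is due to Li and Sze \cite[Theorem 3.1]{LS}: two Hermitian forms vanish on a common $k$-dimensional subspace if and only if each of their real linear combinations has at least $k$ nonnegative eigenvalues. Our key statement (\ref{claim}) can also be deduced from this theorem, whose proof uses the canonical form under $*$-congruence and a pairing of eigenvalues. A related max--min formula for a segment of Hermitian matrices was announced by Karow \cite{Kar}. We use neither result.

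Two ingredients of our induction are known, and both are proved below. The existence of a neutral eigenvector at an extremum of an eigenvalue curve is \cite[Theorem 5.1]{SLB}, where the case of a simple eigenvalue is credited to Overton. Splitting off a pair of vectors $x$, $Jx$ is the usual step towards the Hamiltonian Schur form \cite{PVL}. What we add is the observation that the frequency condition survives this splitting, so that the two steps can be repeated. The link between inertia and the signs of Jordan blocks is classical \cite{GLR}.

\section{Hamiltonian matrices}

Our first task is to restate (\ref{ric}) as a question about subspaces. Put
$$
R=\begin{pmatrix}A&-B\Gamma^{-1}B^{*}\\-G&-A^{*}\end{pmatrix},\qquad
J=\begin{pmatrix}0&-I\\I&0\end{pmatrix},
$$
$$
M=JR=\begin{pmatrix}G&A^{*}\\A&-B\Gamma^{-1}B^{*}\end{pmatrix},\qquad K=iJ .
$$
The matrices $M$ and $K$ are Hermitian, and $M-\omega K=J(R-i\omega I)$. The eigenvalues of $K$ are $1$ and $-1$, each of multiplicity $n$. A subspace is called \emph{neutral} if the form $z^{*}Kz$ vanishes on it.

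For a Hermitian matrix $F$ we write $\lambda_1(F)\le\lambda_2(F)\le\dots$ for its eigenvalues and $\nu(F)$ for the number of negative ones. By the Courant--Fischer principle, $\lambda_k(F)\le0$ if and only if the form $z^*Fz$ is nonpositive on some $k$-dimensional subspace. Likewise, $\nu(F)\ge k$ if and only if it is negative definite on such a subspace. The same principle gives $|\lambda_k(F)-\lambda_k(F')|\le\|F-F'\|$.

For $Z=\col(I,H)$ we have $Z^{*}JZ=H^{*}-H$. If $H$ is Hermitian, then $Z^{*}MZ$ is the left side of (\ref{ric}). So a solution gives an $n$-dimensional neutral subspace on which $M$ is negative definite.

Conversely, let the columns of $Z=\col(X,Y)$ be a basis of such a subspace, so that $X^{*}Y=Y^{*}X$ and $Z^{*}MZ<0$. The polynomial $\det(X+tY)$ is not identically zero, because
$$(X+iY)^{*}(X+iY)=Z^{*}Z>0 .$$
Hence for small real $t\ne0$ the matrix $X+tY$ is invertible, while $Z_t=\col(X+tY,Y)$ still satisfies $Z_t^{*}JZ_t=0$ and $Z_t^{*}MZ_t<0$. Then $Z_t(X+tY)^{-1}=\col(I,H)$, where $H$ is Hermitian and solves (\ref{ric}). This proves the following.

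\begin{lemma}\label{graph}
Inequality (\ref{ric}) has a solution if and only if $M$ is negative definite on some neutral subspace of dimension $n$.
\end{lemma}

\section{Special case}

In this section $M$ and $K$ are any Hermitian matrices of order $2n$ such that $K$ has the eigenvalues $1$ and $-1$, each $n$ times. We suppose that
\begin{equation}\label{special}
\lambda_n(M)=0,\qquad \lambda_n(M-\omega K)\le0\quad\text{for all real }\omega .
\end{equation}

First we find a unit vector $x$ with $Mx=0$ and $x^{*}Kx=0$. Let $E$ be the span of the eigenvectors of $M$ with nonnegative eigenvalues, so that $\dim E\ge n+1$. For each $\omega$ the form of $M-\omega K$ is nonpositive on some $n$-dimensional subspace. That subspace contains a unit vector $z_\omega\in E$, and
$$0\le z_\omega^{*}Mz_\omega\le\omega\,z_\omega^{*}Kz_\omega .$$
Let $x_+$ and $x_-$ be limit points of $z_\omega$ as $\omega\downarrow0$ and $\omega\uparrow0$. They lie in $E$ and satisfy $x_\pm^{*}Mx_\pm=0$, so they lie in $\ker M$. Also $x_-^{*}Kx_-\le0\le x_+^{*}Kx_+$. The unit sphere of $\ker M$ is connected, so it contains the required $x$.

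Next we split $x$ off. The unit vectors $x$ and $Kx$ are orthogonal, and $K$ interchanges them. Choose an orthonormal basis that begins with $x$ and ends with $Kx$. In this basis
\begin{equation}\label{blocks}
M=\begin{pmatrix}0&0&0\\0&M'&b\\0&b^{*}&c\end{pmatrix},\qquad
K=\begin{pmatrix}0&0&1\\0&K'&0\\1&0&0\end{pmatrix},
\end{equation}
where $K'$ has the eigenvalues $1$ and $-1$, each $n-1$ times. For $\omega\ne0$ the only nonzero entry in the first row of $M-\omega K$ is the corner entry $-\omega$. Adding multiples of the first row and column to the others, we remove $b$, $b^*$ and $c$ and change nothing else. Thus $M-\omega K$ is congruent to
$$(M'-\omega K')\oplus\begin{pmatrix}0&-\omega\\-\omega&0\end{pmatrix}.$$
By (\ref{special}) this sum has at least $n$ nonpositive eigenvalues, and the second summand has exactly one. So $M'-\omega K'$ has at least $n-1$. By continuity this also holds at $\omega=0$. We have proved the following.

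\begin{lemma}\label{step}
Under assumption (\ref{special}), the matrices $M$ and $K$ take the form (\ref{blocks}) in some orthonormal basis. If $n\ge2$, then $\lambda_{n-1}(M'-\omega K')\le0$ for all real $\omega$.
\end{lemma}

\section{General case}

We keep $M$ and $K$ as in the previous section, but drop assumption (\ref{special}). The function $\lambda_n(M-\omega K)$ is continuous and at most $\|M\|-|\omega|$. It therefore attains its maximum $\mu$ at some point $\omega_0$. We show by induction on $n$ that there is a neutral subspace $L$ with
\begin{equation}\label{claim}
\dim L=n,\qquad z^{*}Mz\le\mu\,z^{*}z\quad\text{for all }z\in L .
\end{equation}

Replace $M$ by $M-\omega_0K-\mu I$. On a neutral subspace this merely subtracts $\mu z^{*}z$ from the form, so we may assume $\omega_0=\mu=0$. Then (\ref{special}) holds and Lemma \ref{step} applies. For $n=1$ take the line spanned by the first basis vector $x$. For $n\ge2$ the induction hypothesis gives a subspace $L'$ of dimension $n-1$ on which the form of $K'$ vanishes and that of $M'$ is nonpositive. In the basis of (\ref{blocks}), let $L$ consist of the vectors $z=\col(\alpha,w,0)$ with $\alpha\in{\bf C}$ and $w\in L'$. Then
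$$z^{*}Kz=w^{*}K'w=0,\qquad z^{*}Mz=w^{*}M'w\le0,$$
and (\ref{claim}) is proved.

Now return to $M=JR$ and $K=iJ$. If $\nu(M-\omega K)\ge n$ for all $\omega$, then $\mu=\lambda_n(M-\omega_0K)<0$, and (\ref{claim}) with Lemma \ref{graph} gives a solution of (\ref{ric}). Conversely, if a solution exists, then every $M-\omega K$ is negative definite on the neutral subspace of Lemma \ref{graph}. This gives a first form of the criterion.

\begin{theorem}\label{inertia}
Inequality (\ref{ric}) has a Hermitian solution if and only if the Hermitian matrix $J(R-i\omega I)$ has at least $n$ negative eigenvalues for every real $\omega$.
\end{theorem}

It remains to express this condition through $s(\omega)$. The definition of $s$ rests on the canonical form of a Hamiltonian matrix, which we recall.

Let $\Lambda_1,\dots,\Lambda_p$ be the upper triangular Jordan blocks of $R$ with pure imaginary eigenvalues, $\Lambda_j$ having eigenvalue $i\omega_j$ and size $d_j$. There are matrices $S_0,\dots,S_p$, whose columns together form a basis of ${\bf C}^{2n}$, and a matrix $\Lambda_0$ without pure imaginary eigenvalues, such that
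$$RS_j=S_j\Lambda_j,\qquad S_j^{*}JS_l=0\quad(j\ne l).$$
For $j\ge1$ the only nonzero entries of $S_j^{*}JS_j$ are
$$(S_j^{*}JS_j)_{k,\,d_j+1-k}=(-1)^{k}\,i^{d_j}\beta_j,\qquad k=1,\dots,d_j,$$
where $\beta_j=\pm1$ is called the \emph{index} of the block. This is \cite[Theorem 5.1.1]{GLR} for the $K$-selfadjoint matrix $-iR$, written in the normalization of \cite[Section 5]{Kis}. Multiplying the $k$th column of $S_j$ by $i^{k}$ gives the normalization of \cite{GLR}, with the sign $(-1)^{d_j+1}\beta_j$.

\begin{definition}[\cite{Kis}]
For real $\omega$ put $s(\omega)=m_+(\omega)-m_-(\omega)-m_0(\omega)$, where
\begin{align*}
m_+(\omega)&=\#\{j\ge1:\ d_j\text{ odd},\ \beta_j=1,\ \omega_j<\omega\},\\
m_-(\omega)&=\#\{j\ge1:\ d_j\text{ odd},\ \beta_j=-1,\ \omega_j\le\omega\},\\
m_0(\omega)&=\#\{j\ge1:\ d_j\text{ even},\ \beta_j=-1,\ \omega_j=\omega\}.
\end{align*}
\end{definition}

The matrix $J(R-i\omega I)$ is congruent to the direct sum of the Hermitian matrices $F_j=S_j^{*}JS_j(\Lambda_j-i\omega I)$. The block $F_0$ is invertible for every real $\omega$, so $\nu(F_0)$ is constant. For $j\ge1$ the block $F_j$ vanishes outside two antidiagonals:
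$$
(F_j)_{kl}=\begin{cases}
(-1)^{k}\,i^{d_j+1}\beta_j(\omega_j-\omega),& k+l=d_j+1,\\
(-1)^{k}\,i^{d_j}\beta_j,& k+l=d_j+2 .
\end{cases}
$$
If $\omega=\omega_j$, the first antidiagonal is zero. If $\omega\ne\omega_j$, we can scale the second one down to zero through invertible Hermitian matrices, which preserves the inertia.

In either case one antidiagonal remains. Each pair of opposite entries on it contributes one negative eigenvalue. When its length is odd there is also a central entry, equal to $\beta_j(\omega_j-\omega)$ for odd $d_j$ and $\omega\ne\omega_j$, and to $-\beta_j$ for even $d_j$ and $\omega=\omega_j$. Therefore
$$
\nu(F_j)-\lfloor d_j/2\rfloor=\begin{cases}
1,& d_j\text{ odd},\ \beta_j(\omega_j-\omega)<0,\\
-1,& d_j\text{ even},\ \beta_j=-1,\ \omega=\omega_j,\\
0,&\text{otherwise}.
\end{cases}
$$
Summing over $j$, we see that $\nu(M-\omega K)-s(\omega)$ does not depend on $\omega$. For large negative $\omega$ we have $s(\omega)=0$ and $\nu(M-\omega K)=\nu(K)=n$. Hence
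\begin{equation}\label{count}
\nu\bigl(J(R-i\omega I)\bigr)=n+s(\omega)\qquad\text{for all real }\omega .
\end{equation}
Together with Theorem \ref{inertia}, this proves the main theorem of \cite{Kis}.

\begin{theorem}\label{main}
Let $G$ and $\Gamma$ be Hermitian, with $\Gamma$ invertible. Inequality (\ref{ric}) has a Hermitian solution if and only if $s(\omega)\ge0$ for every real $\omega$.
\end{theorem}

It is enough to test the points $\omega_1,\dots,\omega_p$. Indeed, at any other point $\omega$, either no $\omega_j$ lies to the left and $s(\omega)=0$, or $s(\omega)\ge s(\omega_j)$ for the nearest $\omega_j<\omega$.

\begin{remark}
The theorem concerns the existence of a solution. Stabilizing solutions, which are also discussed in \cite{Kis}, need not exist, even if $(A,B)$ is controllable and neither $A$ nor $R$ has pure imaginary eigenvalues. For $n=1$, $A=1$, $G=0$, $B=(1\ \ 1)$ and $\Gamma=\diag(1,-1)$, inequality (\ref{ric}) reads $2H<0$, whereas $A-B\Gamma^{-1}B^{*}H=1$ for every $H$.
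\end{remark}

\section{A numerical example}

Take $n=m=2$, $A=0$, $B=I$, $G=\diag(a,-b)$ and $\Gamma=-G^{-1}$, with numbers $a,b>0$. The eigenvalues of $R$ are $\pm ia$ and $\pm ib$, all on the imaginary axis. Here $M=\diag(a,-b,a,-b)$, and $M-\omega K$ has the eigenvalues $a\pm\omega$ and $-b\pm\omega$. Fewer than two of them are negative exactly when $b\le|\omega|\le a$. So (\ref{ric}) is solvable if and only if $a<b$.

Let $a=1$ and $b=3$. Then
$$\lambda_2(M-\omega K)=\min(1-|\omega|,\ |\omega|-3),$$
and the maximum $\mu=-1$ is attained at $\omega_0=2$. The vector $x=\frac12\col(1,i,i,1)$ satisfies $(M-2K+I)x=0$ and $x^{*}Kx=0$. At the second step of the induction one can take its complex conjugate $\bar x$. These two vectors span the range of $\col(I,H)$, where
$$H=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
For this $H$ the left side of (\ref{ric}) equals $-2I$.

\section{Conclusion}

Solvability of the strict Riccati inequality is decided by the sign of one number, $\max_\omega\lambda_n(J(R-i\omega I))$. When this number is negative, a solution is obtained from $n$ repetitions of a single step, which does not depend on multiplicities or on the sizes of Jordan blocks. Kissi's condition $s(\omega)\ge0$ is the same criterion, read in a Jordan basis through (\ref{count}).

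\end{document}
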